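# Optimal trajectory tracking with small control regions

Claude

*Autonomous unpublished manuscript*

## Summary

Löber found that unregularized optimal trajectory tracking obeys linear equations if the control acts on all nonlinear equations of a system. For a reaction-diffusion system, this linearizing assumption requires a control that reaches the whole medium. This paper determines how far the control region can be reduced. The setting is an activator-inhibitor system in a three-dimensional periodic box with free terminal state. Its only nonlinearity is the absorption term $-|y|^{m-1}y$, $m\ge2$, in the equation for the activator $y$.

For arbitrary sequences of control regions and regularization parameters, the optimal states approach the linear solution for every desired distribution if and only if a Poincaré-type constant tends to zero. For many evenly spread small balls, the criterion gives an explicit threshold for their radius. It also yields a fixed open control region of arbitrarily small volume for which the unregularized problem has the linear structure if $m\le3$, but not if $m>3$.

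For cubic kinetics and $K\to\infty$ well separated balls of radius $\rho$, the limit at the threshold is found in closed form. Suppose that $4\pi K/\sqrt{2\log(1/\rho)}\to\kappa\in(0,\infty)$. Then the unregularized, unconstrained problem turns into a problem with the constraint $|U|\le\kappa$ on an effective control signal $U$. A quadratic regularization term with weight proportional to the controlled volume turns into the barrier $U^2/(1-U^2/\kappa^2)$. The corresponding lower bound on the cost holds for every placement of the balls.

## 1 Introduction

A control of unlimited strength can cancel a nonlinearity wherever it acts. In an extended medium it usually acts only in some places, and its effect must diffuse to the others. On the way, the reaction consumes part of the signal. The question is how much arrives.

Section 1.1 specifies the model. Section 1.2 poses the problem and illustrates the results with an example.

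### 1.1 Reaction-diffusion systems with localized control

Let $\Omega=\mathbb R^3/\mathbb Z^3$ and $Q=\Omega\times(0,T)$. The inhibitor $x(\boldsymbol r,t)$ and the activator $y(\boldsymbol r,t)$ satisfy

$$\partial_t x=D\Delta x+a_0+a_1x+a_2y,\tag{1}$$

$$\partial_t y=\Delta y-g(y)+b_0+b_1x+b_2y+u,\qquad g(y)=|y|^{m-1}y.\tag{2}$$

Here $D\ge0$ and $m\ge2$, the $a_i,b_i$ are real constants, and the initial data $x_0,y_0$ are smooth. A *control signal* is a function $u\in L^2(Q)$ that vanishes outside a measurable *control region* $A\subset\Omega$. Its amplitude is not restricted.

Throughout, $m'=m/(m-1)$, and $\|\cdot\|_p$ is the $L^p$ norm on $\Omega$ or $Q$. Constants $C$ do not depend on sequence indices.

**Example 1 (Cubic kinetics).** The values $m=3$, $b_0=0$, $b_1=-1$, $b_2=3$ give the activator-controlled FitzHugh-Nagumo (FHN) model of Löber (2016a, Section 5.4). After a shift and a rescaling, the Schlögl model with additive control is the case $m=3$, $b_1=0$.

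### 1.2 Optimal trajectory tracking

Let $X[y]$ be the solution to the linear equation (1) for given $y$, and let $y[u]$ be the activator produced by $u$. Fix a desired distribution $x_d,y_d\in L^2(Q)$, weights $s_1\ge0$ and $s_2>0$, and a regularization parameter $\epsilon\ge0$. The task is to minimize

$$\mathcal J[u]=\mathcal T[y[u]]+\frac{\epsilon^2}{2}\|u\|_2^2,\qquad 
\mathcal T[y]=\frac{s_1}2\|X[y]-x_d\|_2^2+\frac{s_2}2\|y-y_d\|_2^2.\tag{3}$$

The quadratic functional $\mathcal T$ has a unique minimizer $y_O$ in $L^2(Q)$, called the *outer solution*. It is determined by the linear equations

$$-\partial_t\lambda=D\Delta\lambda+a_1\lambda+s_1(X[y_O]-x_d),\qquad\lambda(T)=0,\qquad y_O=y_d-\frac{a_2}{s_2}\lambda,$$

in which $g$ does not appear. Moreover,

$$\mathcal T[y]-\mathcal T[y_O]\ge\frac{s_2}2\|y-y_O\|_2^2.\tag{4}$$

Löber (2016a,b) derived such outer equations for dynamical systems and anticipated them for reaction-diffusion systems controlled everywhere. He also asked whether his linearizing assumption is necessary (2016a, Sections 4.5 and 5.5). For Eqs. (1) and (2), it fails as soon as $\Omega\setminus A$ has positive volume.

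Consider a sequence $(A_k,\epsilon_k)$ with functionals $\mathcal J_k$. Control signals $u_k$ are *asymptotically optimal* if $\mathcal J_k[u_k]-\inf\mathcal J_k\to0$. We say that *the linear structure persists* if $y[u_k]\to y_O$ in $L^2(Q)$ for every desired distribution and every asymptotically optimal sequence.

**Example 2 (A lattice of actuators in the FHN model).** Let $A$ consist of $K\to\infty$ disjoint balls of radius $\rho$ on a cubic lattice, and let $\epsilon=0$. The results below show that the linear structure persists if and only if $\log(1/\rho)=o(K^2)$. For
$$\rho=\exp(-8\pi^2K^2/\kappa^2),$$
the limit is the tracking problem with a control that acts everywhere but is bounded by $\kappa$.

Section 2 collects the tools. Section 3 treats arbitrary control regions, and Section 4 evaluates the criterion for balls. Section 5 derives the limit at the threshold. Section 6 compares the results with earlier work.

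## 2 Formalism

Section 2.1 reduces the system to one equation. Section 2.2 provides the means to construct controls, and Section 2.3 the means to prove lower bounds.

### 2.1 Elimination of the inhibitor

Set $F[y]=b_0+b_1X[y]+b_2y$. By Duhamel's formula, $F$ is affine and Lipschitz on $L^p(\Omega\times(0,t))$ for $p=1,2$, uniformly in $t\le T$.

A *test function* is a smooth function with compact support in $\Omega\times[0,T)$. For $y\in L^m(Q)$, define

$$\langle\mathcal N[y],\psi\rangle=\int_Q\Big((g(y)-F[y])\psi-y(\partial_t\psi+\Delta\psi)\Big)-\int_\Omega y_0\psi(0).\tag{5}$$

If $\mathcal N[y]$ is a finite measure $f$, we call $y$ a *solution with source* $f$. Two standard facts are used.

First, every $f\in L^2(Q)$ has a solution with

$$\|\partial_ty\|_2+\|\Delta y\|_2+\|g(y)\|_2\le C(1+\|f\|_2).\tag{6}$$

Indeed, the equation is a Lipschitz perturbation of a convex gradient flow (Brezis, 1973), and $\int_\Omega g(y)\Delta y\le0$.

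Second, let $z\in L^1(Q)$ solve $\partial_tz-\Delta z=e\in L^1(Q)$ weakly, with $z(0)\in L^1(\Omega)$. Then $z\in C([0,T];L^1(\Omega))$, and Kato's inequality holds for smooth $\psi\ge0$:

$$\Big[\int_\Omega\beta(z)\psi\Big]_0^t\le\int_0^t\!\!\int_\Omega\Big(\beta(z)(\partial_t\psi+\Delta\psi)+\beta'(z)e\psi\Big).\tag{7}$$

Here $\beta$ is a convex $C^1$ function with bounded derivative, or $\beta(z)=|z|$ with $\beta'(0)=0$. The inequality follows from the chain rule after smoothing the data; compare Kato (1972) and Brezis and Friedman (1983).

### 2.2 Correctors

The first lemma is the usual $L^1$ estimate for equations with absorption.

**Lemma 1.** *If $y,\hat y$ are solutions whose sources differ by $e\in L^1(Q)$, then $\|y-\hat y\|_m^m\le C\|e\|_1$.*

*Proof.* Equation (7) with $z=y-\hat y$, $\beta=|\cdot|$ and $\psi=1$ gives
$$\|z(t)\|_1+\int_0^t\|g(y)-g(\hat y)\|_1\le\|e\|_1+C\int_0^t\|z\|_1.$$
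Apply Gronwall's lemma and $|g(a)-g(b)|\ge2^{1-m}|a-b|^m$. ∎

Solutions are therefore unique, and are denoted by $y[f]$. If $f_k\rightharpoonup f$ in $L^2(Q)$, then Eq. (6), compactness and uniqueness show that $y[f_k]$ is bounded in $L^{2m}$ and converges to $y[f]$ in $L^2$.

**Lemma 2.** *Let $f_k\rightharpoonup f$ in $L^2(Q)$ and $u_k\in L^2(Q)$. Let $w_k$ be bounded in $L^m(Q)$ and tend to zero in $L^2(Q)$, with $\partial_tw_k,\Delta w_k\in L^1(Q)$ and $w_k(0)=0$. If*

$$\|\partial_tw_k-\Delta w_k+g(w_k)+f_k-u_k\|_1\to0,\tag{8}$$

*then $y[u_k]\to y[f]$ in $L^2(Q)$.*

*Proof.* Put $y_k=y[f_k]$. The source of $y_k+w_k$ differs from $u_k$ by the sum of three terms. The first is the expression in Eq. (8), and the second is $F[y_k]-F[y_k+w_k]$. Both tend to zero in $L^1$. The third satisfies
$$|g(y_k+w_k)-g(y_k)-g(w_k)|\le C\big(|y_k|^{m-1}|w_k|+|y_k||w_k|^{m-1}\big).$$
It tends to zero in $L^1$ by Hölder's inequality, because $y_k$ is bounded in $L^{2m}$ and $w_k\to0$ in $L^p$ for all $p<m$. Lemma 1 gives $\|y[u_k]-y_k-w_k\|_m\to0$. ∎

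### 2.3 Cut-off pairs

A *cut-off pair* consists of functions $0\le\Phi\le1$ and $0\le h\in L^{m'}$ on $\Omega$ such that

$$\Delta\Phi\le\Phi^{1/m}h\quad\text{in the sense of distributions.}\tag{9}$$

Two rules produce such pairs.

- *Powers.* Let $0\le\eta\le1$, $\eta\in W^{2,m'}$ and $\nabla\eta\in L^{2m'}$. Then $\Phi=\eta^{2m'}$ and $h=C(|\Delta\eta|+|\nabla\eta|^2)$ form a pair, since $2m'-2=2m'/m$.
- *Minima.* Finitely many pairs with smooth $\Phi_j$ give the pair $(\min_j\Phi_j,\max_jh_j)$. Indeed, the Laplacian of $-\delta\log\sum_je^{-\Phi_j/\delta}$ is at most a weighted mean of the $\Delta\Phi_j$. As $\delta\to0$, the weights concentrate on the minimizing indices.

The next estimate follows Baras and Pierre (1984). Apply Eq. (7) to $y=y[u]$, with $\beta=|\cdot|$ and $\psi$ a mollification of $\Phi$. Removing the mollification yields
$$\int_Q|y|^m\Phi\le\|y_0\|_1+\int_Q\big(|y|\Phi^{1/m}h+|F[y]|+|u|\Phi\big).$$
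By Young's inequality,

$$\int_Q|y|^m\Phi\le C\Big(1+\|h\|_{m'}^{m'}+\|y\|_2+\|u\|_2\|\Phi\|_{L^2(A)}\Big).\tag{10}$$

**Lemma 3.** *Suppose that there are cut-off pairs with*
$$\|h_k\|_{m'}\le C,\qquad\|\Phi_k\|_{L^2(A_k)}\le C\epsilon_k,\qquad|\{\Phi_k=1\}|\ge1/C.$$
*Then there is $c>0$ such that, for every sufficiently large constant $M$ and the desired distribution $y_d=M$, $x_d=X[M]$, all asymptotically optimal sequences satisfy*
$$\liminf_k\|y[u_k]-y_O\|_2\ge cM.$$

*Proof.* Here $y_O=M$. Comparison with $u=0$ gives $\|y[u_k]\|_2+\epsilon_k\|u_k\|_2\le CM$ for $M\ge1$ and large $k$, with $C$ independent of $M$. Equation (10) gives $\int_Q|y[u_k]|^m\Phi_k\le CM$.

The part of $\{\Phi_k=1\}\times(0,T)$ on which $|y[u_k]|\ge M/2$ therefore has measure at most $CM^{1-m}$. For large $M$ this is less than half of that set. On the remainder, $|y[u_k]-M|\ge M/2$. ∎

## 3 Arbitrary control regions

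Superlinear absorption is known to obstruct approximate controllability from a fixed subdomain (Díaz and Ramos, 1995). This section finds the exact condition under which such an obstruction affects tracking. Section 3.1 states it, and Sections 3.2 and 3.3 give the proof.

### 3.1 The criterion

Define

$$\gamma(A,\epsilon)=\sup\Big\{\|\varphi\|_{m'}:\ \varphi\in W^{2,m'}(\Omega),\ \|(1-\Delta)\varphi\|_{m'}\le1,\ \|\varphi\|_{L^2(A)}\le\epsilon\Big\}.\tag{11}$$

**Theorem 1.** *For Eqs. (1)–(3) with $m\ge2$, measurable regions $A_k$ and $\epsilon_k\ge0$, the following statements are equivalent.*

*(a) The linear structure persists.*

*(b) $\inf\mathcal J_k\to\mathcal T[y_O]$ for every desired distribution.*

*(c) $\gamma(A_k,\epsilon_k)\to0$.*

Equation (4) shows that (b) implies (a).

### 3.2 Sufficiency

Assume (c), and let $G=(1-\Delta)^{-1}$. For smooth $e$ on $\Omega$, consider the distance from $(Ge,0)$ to the subspace
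$$\{(Gv,\epsilon v):v\in L^2(A)\}\subset L^m(\Omega)\times L^2(A),$$
measured by the sum of the two norms.

By the Hahn-Banach theorem, this distance is the supremum of $\int\xi\,Ge$ over all pairs $(\xi,\xi')$ that annihilate the subspace and satisfy $\|\xi\|_{m'}\le1$, $\|\xi'\|_2\le1$. For such a pair, $\varphi=G\xi$ equals $-\epsilon\xi'$ on $A$, so it is admissible in Eq. (11). Hence the distance is at most $\gamma(A,\epsilon)\|e\|_m$.

Now let $f=\sum_ic_i(t)e_i(\boldsymbol r)$ be a finite sum with smooth $e_i$ and $c_i\in C_c^\infty(0,T)$. Apply the distance estimate to each $e_i$. This gives control signals $u_k$ with $\epsilon_k\|u_k\|_2\to0$ such that $w_k=G(u_k-f)$ and $\partial_tw_k$ tend to zero in $L^m(Q)$.

The expression in Eq. (8), with $f_k=f$, equals $\partial_tw_k-w_k+g(w_k)$. Lemma 2 therefore gives
$$\limsup_k\inf\mathcal J_k\le\mathcal T[y[f]].$$

These sources $f$ are dense in $L^2(Q)$, and every smooth $y$ with $y(0)=y_0$ has a source in $L^2(Q)$. Thus the states $y[f]$ are dense in $L^2(Q)$, which proves (b).

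### 3.3 Necessity

Assume that (c) fails. Along a subsequence, there are functions $\varphi_k$ that are bounded in $W^{2,m'}$ and satisfy $\|\varphi_k\|_{L^2(A_k)}\le\epsilon_k$ and $\varphi_k\to\varphi\ne0$ in $L^{m'}$. They are converted into cut-off pairs by Maz'ya's truncation of positive potentials (see Adams and Hedberg, 1996, Chapter 3).

Choose $\ell>0$ such that $\{|\varphi|\ge4\ell\}$ has positive volume. For smooth $\bar\varphi$ and $\Lambda>0$, set
$$v_k=(\Lambda-\Delta)^{-1}\big|(\Lambda-\Delta)(\bar\varphi-\varphi_k)\big|.$$
The resolvent has a positive kernel of mass $1/\Lambda$. Therefore
$$v_k\ge|\bar\varphi-\varphi_k|,\qquad\|v_k\|_{m'}\le\|\bar\varphi-\varphi_k\|_{m'}+\Lambda^{-1}\|\Delta(\bar\varphi-\varphi_k)\|_{m'}.$$

First fix $\bar\varphi$ close to $\varphi$ in $L^{m'}$, and then fix $\Lambda$ large. By Chebyshev's inequality, the sets $\{|\bar\varphi|\ge3\ell,\ v_k\le\ell/2\}$ have volume bounded below for large $k$. The $v_k$ are bounded in $W^{2,m'}$.

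Take smooth functions $\theta$ on $\Omega$ and $H$ on $[0,\infty)$, with values in $[0,1]$, such that

- $\theta=0$ where $|\bar\varphi|\le2\ell$, and $\theta=1$ where $|\bar\varphi|\ge3\ell$;
- $H=1$ on $[0,\ell/2]$, and $H=0$ on $[\ell,\infty)$.

Put $\eta_k=\theta H(v_k)$. Wherever $\eta_k\ne0$, we have $|\varphi_k|\ge\ell$. Hence $\|\eta_k\|_{L^2(A_k)}\le\epsilon_k/\ell$. Furthermore,

$$|\Delta\eta_k|+|\nabla\eta_k|^2\le C\Big(1+|\Delta v_k|+\frac{|\nabla v_k|^2}{v_k+\ell}\Big).\tag{12}$$

For smooth $v>0$ and $p>1$, integration by parts gives
$$\int_\Omega\frac{|\partial_iv|^{2p}}{v^p}=\frac{2p-1}{p-1}\int_\Omega\frac{|\partial_iv|^{2p-2}}{v^{p-1}}\,\partial_i^2v.$$
By Hölder's inequality, $\|(\partial_iv)^2/v\|_p\le C\|\partial_i^2v\|_p$. Mollification extends this estimate to $v=v_k+\ell$ with $p=m'$, and also justifies the chain rule in Eq. (12).

The right-hand side of Eq. (12) is thus bounded in $L^{m'}$. Lemma 3 applies to $\Phi_k=\eta_k^{2m'}$ along the subsequence, and (a) fails. This completes the proof of Theorem 1. ∎

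## 4 Arrays of small actuators

The criterion is now evaluated for unions of balls. Section 4.1 states the threshold, Sections 4.2 and 4.3 prove it, and Section 4.4 applies it to a fixed region.

### 4.1 The threshold

Let $K$ run through an unbounded set of integers. An *array* is a region $A_K=\bigcup_{j=1}^KB(\boldsymbol r_j,\rho)$ with $\rho\to0$. The centers, the radius and $\epsilon$ all depend on $K$. Define
$$L=\log\frac1\rho,\qquad|B_\rho|=\frac{4\pi}3\rho^3,\qquad\bar\epsilon_K=\frac{\epsilon}{\sqrt{K|B_\rho|}},\qquad\omega_K=\frac1K\sum_j\delta_{\boldsymbol r_j}.$$

The array is *separated* if the balls $B(\boldsymbol r_j,\sigma)$ are disjoint, where $\sigma=c_0K^{-1/3}\ge\rho$ and $c_0>0$ is fixed. It is *evenly spread* if, in addition, $\omega_K$ converges weakly to Lebesgue measure.

The strength of a single actuator is

$$q=\begin{cases}1,&2\le m<3,\\[2pt]4\pi/\sqrt{2L},&m=3,\\[2pt]\rho^{(m-3)/(m-1)},&m>3.\end{cases}\tag{13}$$

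**Theorem 2.** *For any placement of the centers, the linear structure can persist only if*
$$Kq\to\infty\qquad\text{and}\qquad\bar\epsilon_K\to0.$$
*For evenly spread arrays, these conditions are also sufficient.*

### 4.2 Necessity

Constant functions in Eq. (11) give $\gamma\ge\min(1,\bar\epsilon_K)$. So $\bar\epsilon_K\to0$ is necessary.

Suppose that $Kq$ is bounded along a subsequence. This requires $m\ge3$. Write $s$ for the distance from a center.

**The case $m>3$.** Let $\eta$ be smooth, with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Each ball has the cut-off pair

$$\Phi=\eta(s/\rho)^{2m'},\qquad h=C\rho^{-2}\mathbf 1_{s\le2\rho},\qquad\|h\|_{m'}^{m'}\le C\rho^{3-2m'}=Cq.\tag{14}$$

The minimum rule gives a pair with $\|h_K\|_{m'}^{m'}\le CKq$. The function $\Phi_K$ vanishes on $A_K$ and equals $1$ outside a set of volume at most $CK\rho^3\to0$. Lemma 3 applies.

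**The case $m=3$.** The constants are computed exactly, because Section 5 needs them. A *profile* is a smooth nonincreasing function $\eta:\mathbb R\to[0,1]$ that is constant on $[1,\infty)$ and equals $1$ on $(-\infty,\delta]$ for some $\delta\in(0,1)$.

Put $\tau=\log(1/s)/L$ and $\Phi=\eta(\tau)^3$. Then
$$\Delta\Phi=-\frac{(\eta^3)'}{Ls^2}+\frac{(\eta^3)''}{L^2s^2}\le\Phi^{1/3}h,\qquad h=\frac{3\eta|\eta'|+C/L}{Ls^2}\,\mathbf 1_{\rho\le s\le\rho^\delta}.$$
Since $ds/s=-L\,d\tau$,

$$\int_\Omega2\Big(\frac h3\Big)^{3/2}=\frac{8\pi}{\sqrt L}\Big(\int_0^1|\eta\eta'|^{3/2}d\tau+o(1)\Big)=q\,\big(I(\eta)+o(1)\big),\qquad I(\eta)=\int_0^1|(\eta^2)'|^{3/2}d\tau.\tag{15}$$

Combine the $K$ pairs into $(\Phi_K,h_K)$ by the minimum rule, and let $S_K=\bigcup_jB(\boldsymbol r_j,\rho^\delta)$. Boundedness of $Kq$ implies $K\rho^\delta\to0$. Together with $|\nabla\Phi|\le C/(Ls)$, this gives

$$\begin{gathered}\Phi_K=\eta(1)^3\ \text{ on }A_K,\qquad\Phi_K=1\ \text{ and }\ h_K=0\ \text{ outside }S_K,\\ |S_K|\to0,\qquad\|h_K\|_{3/2}\le C,\qquad\|\nabla\Phi_K\|_2\to0.\end{gathered}\tag{16}$$

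Lemma 3 applies to any profile with $\eta(1)=0$.

### 4.3 Sufficiency

The potential of a uniformly charged ball is

$$\Gamma_\rho(s)=\begin{cases}(3\rho^2-s^2)/(2\rho^3),&s\le\rho,\\1/s,&s\ge\rho,\end{cases}\qquad-\Delta\Gamma_\rho=\frac{4\pi}{|B_\rho|}\mathbf 1_{s<\rho}.\tag{17}$$

The difference $\Gamma_\rho-\Gamma_\sigma$ vanishes for $s\ge\sigma$ and is bounded in modulus by $C/\max(s,\rho)$. In all three cases of Eq. (13), its $L^m$ norm is at most $Cq^{-1/m'}$.

Let $\varphi_K$ be admissible in Eq. (11). By Green's formula, its means over $B(\boldsymbol r_j,\rho)$ and $B(\boldsymbol r_j,\sigma)$ differ by at most $Cq^{-1/m'}\|\Delta\varphi_K\|_{L^{m'}(B(\boldsymbol r_j,\sigma))}$. Summing over the disjoint balls and using Hölder's inequality yields

$$\frac1K\sum_j\Big|\frac1{|B_\sigma|}\int_{B(\boldsymbol r_j,\sigma)}\varphi_K\Big|\le\bar\epsilon_K+C(Kq)^{-1/m'}\to0.\tag{18}$$

For continuous $\psi$, the densities $(K|B_\sigma|)^{-1}\sum_j\psi(\boldsymbol r_j)\mathbf 1_{B(\boldsymbol r_j,\sigma)}$ are bounded and converge weakly to $\psi$. By Eq. (18), every $L^{m'}$ limit point $\varphi$ of $\varphi_K$ satisfies $\int\psi\varphi=0$, and hence vanishes.

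The sequence $\varphi_K$ is precompact in $L^{m'}$, so $\gamma\to0$. This completes the proof of Theorem 2. ∎

### 4.4 Discussion

The threshold is visible even without varying the control region.

**Example 3 (A fixed region of small volume).** Let $A^{(n)}$ consist of the $n^3$ balls of radius $e^{-n}$ on the lattice of spacing $1/n$. Set $A=\bigcup_{n\ge n_0}A^{(n)}$ and $\epsilon=0$. The open set $A$ has arbitrarily small volume for large $n_0$, even if all radii are doubled.

For $2\le m\le3$, Section 4.3 gives $\gamma(A,0)\le\gamma(A^{(n)},0)\to0$. By Theorem 1, the states of every minimizing sequence converge to $y_O$. The linear structure is exact, although the linearizing assumption fails in most of the medium.

For $m>3$, the sum $\sum_nn^3e^{-n(m-3)/(m-1)}$ is finite. The minimum rule for the pairs (14) extends to all balls by dominated convergence. Lemma 3 shows that the same region does not produce the linear structure.

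## 5 Cubic kinetics at the threshold

The cubic nonlinearity is the smallest power for which isolated singularities of $\Delta y=g(y)$ are removable in three dimensions (Brezis and Véron, 1980). Decaying solutions carry a logarithmic correction to the Coulomb law (Véron, 1981). This section computes its effect on optimal control. Section 5.1 states the result, Section 5.2 proves the lower bound, and Section 5.3 constructs controls that attain it.

### 5.1 The effective problem

Let $m=3$, and assume

$$Kq=\frac{4\pi K}{\sqrt{2\log(1/\rho)}}\to\kappa\in(0,\infty),\qquad\bar\epsilon_K\to\bar\epsilon\in[0,\infty),\qquad\omega_K\rightharpoonup\omega.\tag{19}$$

An *effective signal* is a measurable function $U$ with $|U|\le\kappa$ such that the measure $U\omega=U\,d\omega\,dt$ is the source of a solution. Its cost is

$$\mathcal J_\infty[U]=\mathcal T[y[U\omega]]+\frac{\bar\epsilon^2}2\int_Q\frac{U^2}{1-U^2/\kappa^2}\,d\omega\,dt.\tag{20}$$

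For $\bar\epsilon=0$, the last term is omitted and the constraint $|U|\le\kappa$ remains.

**Theorem 3.** *Let $m=3$ and assume Eq. (19).*

*(i) Let the centers be arbitrary, and let $\mathcal J_K[u_K]$ be bounded. Then there is an effective signal $U$ such that, along a subsequence, $y[u_K]\to y[U\omega]$ in $L^1(Q)$ and weakly in $L^2(Q)$, and*
$$\liminf\mathcal J_K[u_K]\ge\mathcal J_\infty[U].$$

*(ii) Let the array be separated. Then every measurable $U$ with $|U|\le\kappa$ is an effective signal, and there are control signals with $y[u_K]\to y[U\omega]$ in $L^2(Q)$ and*
$$\limsup\mathcal J_K[u_K]\le\mathcal J_\infty[U].$$

*(iii) For separated arrays, $\inf\mathcal J_K\to\min\mathcal J_\infty$. The states of every asymptotically optimal sequence are precompact in $L^2(Q)$, and all their limit points are optimal states for $\mathcal J_\infty$.*

### 5.2 Lower bound

The functions $y_K=y[u_K]$ and $F_K=F[y_K]$ are bounded in $L^2(Q)$.

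For $M\ge1$, choose a smooth convex $\beta$ with $\beta=0$ on $(-\infty,-M]$ and $\beta'=1$ on $[1-M,\infty)$. Then $0\le\beta'\le1$ and $0\le\beta(y)\le\max(y,0)+M$.

Fix a profile $\eta$ and a test function $\psi\ge0$. Use $\psi\Phi_K$ in Eq. (7), again after mollifying $\Phi_K$. This gives

$$\begin{aligned}&-\int_\Omega\beta(y_0)\psi(0)\Phi_K-\int_Q\beta(y_K)\Big(\Phi_K(\partial_t\psi+\Delta\psi)+2\nabla\Phi_K\cdot\nabla\psi\Big)\\&\qquad\le\int_Q\psi\Big(E_K+\Phi_K\beta'(y_K)F_K+\eta(1)^3|u_K|\Big),\end{aligned}\tag{21}$$

where

$$E_K=\beta(y_K)\Phi_K^{1/3}h_K-\beta'(y_K)y_K^3\Phi_K\le2\Big(\frac{h_K}3\Big)^{3/2}+Mh_K+M^3.\tag{22}$$

For $y_K\ge0$, this bound follows from $Yh-Y^3\le2(h/3)^{3/2}$ with $Y=y_K\Phi_K^{1/3}$. For $y_K<0$, it follows from $\beta(y_K)\le M$ and $-\beta'(y_K)y_K^3\le M^3$. The same inequalities hold for $-y_K$, with $y_0$ and $F_K$ replaced by their negatives.

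#### Compactness

Take $M=1$ and $\eta(1)=0$, so that the control drops out. Put $z_K=\beta(y_K)\Phi_K$. By Eqs. (21) and (22), the distribution
$$(\partial_t-\Delta)z_K+2\nabla\cdot\big(\beta(y_K)\nabla\Phi_K\big)$$
is bounded above by functions that are bounded in $L^1(Q)$. The difference is a nonnegative measure. Testing with functions of $t$ alone bounds its mass on compact time intervals.

For $\vartheta\in C_c^\infty(0,T)$, it follows that $(\partial_t-\Delta)(\vartheta z_K)$ is a measure of bounded mass plus the divergence of a field bounded in $L^1$. The heat kernel and its spatial gradient are integrable on $Q$. Duhamel's formula and the Kolmogorov-Riesz criterion therefore make $\vartheta z_K$ precompact in $L^1(Q)$.

The $L^2$ bound and $|S_K|\to0$ allow us to remove the factors $\vartheta$ and $\Phi_K$. Thus $\beta(y_K)$ is precompact in $L^1(Q)$, and so is $\beta(-y_K)$. Since $\beta(y)-\beta(-y)$ has derivative at least $1$, the sequence $y_K$ is precompact as well.

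Along a subsequence, $y_K\to y$ in $L^1$, almost everywhere, and weakly in $L^2$. Equation (10) and Fatou's lemma give $y\in L^3(Q)$.

#### Passage to the limit

Now let $M$ and $\eta$ be arbitrary. Outside $S_K$, we have $E_K=-\beta'(y_K)y_K^3\le M^3$, and Fatou's lemma applies. On $S_K$, use Eqs. (22) and (15), together with $\|h_K\|_1\le C|S_K|^{1/3}\to0$. The result is
$$\limsup\int_Q\psi E_K\le-\int_Q\psi\beta'(y)y^3+\kappa I(\eta)\int_Q\psi\,d\omega\,dt.$$

The term with $\nabla\Phi_K$ in Eq. (21) tends to zero by Eq. (16). The remaining terms that do not contain $u_K$ converge, because $y_K\to y$ and $F_K\to F[y]$ in $L^1$.

The limiting inequality does not change if $\beta$ is replaced by $\beta-\beta(0)$. This function tends to the identity as $M\to\infty$, and dominated convergence applies. Repeating the argument for $-y_K$ yields

$$|\langle\mathcal N[y],\psi\rangle|\le\kappa I(\eta)\int_Q\psi\,d\omega\,dt+\eta(1)^3\limsup\int_Q\psi|u_K|.\tag{23}$$

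The last term is absent if $\eta(1)=0$.

#### Choice of the profile

For $0\le\alpha\le1$, the function
$$\eta_\alpha(\tau)=\sqrt{1-\alpha^2\tau}$$
belongs to $W^{1,3/2}(0,1)$ and has $I(\eta_\alpha)=\alpha^3$. Approximate $\eta_\alpha'$ in $L^{3/2}$ by nonpositive functions in $C_c^\infty(0,1)$ with the same integral. This gives profiles with $\eta(1)=\sqrt{1-\alpha^2}$ and $I(\eta)\to\alpha^3$.

For $\alpha=1$, Eq. (23) shows that $\mathcal N[y]=U\omega$ with $|U|\le\kappa$. Since $\mathcal T$ is weakly lower semicontinuous, this proves (i) for $\bar\epsilon=0$.

For $\bar\epsilon>0$, pass to a subsequence with $\epsilon\|u_K\|_2\to\nu$. For every $\psi$ continuous on $\overline Q$,
$$\int_Q|\psi u_K|\le\|u_K\|_2\Big(\sum_j\int_0^T\!\!\int_{B(\boldsymbol r_j,\rho)}\psi^2\Big)^{1/2}\longrightarrow\frac\nu{\bar\epsilon}\,\|\psi\|_{L^2(d\omega\,dt)}.$$
Along a further subsequence, the measures $|u_K|$ therefore converge weakly to $V\omega$, with $\bar\epsilon\|V\|_{L^2(d\omega\,dt)}\le\nu$. Equation (23) becomes
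$$|U|\le\kappa\alpha^3+(1-\alpha^2)^{3/2}V.$$

This holds almost everywhere simultaneously for all rational $\alpha\in[0,1]$, and hence for all $\alpha\in[0,1]$. Choosing $\alpha=V/\sqrt{\kappa^2+V^2}$ gives

$$|U|\le\frac V{\sqrt{1+V^2/\kappa^2}},\qquad\text{that is,}\qquad\frac{U^2}{1-U^2/\kappa^2}\le V^2.\tag{24}$$

The last term of Eq. (20) is thus at most $\nu^2/2$, which proves (i).

### 5.3 Controls attaining the bound

For a separated array, $\omega$ has a bounded density. Every bounded $U$ therefore gives a source $U\omega\in L^2(Q)$.

Suppose first that $U=\kappa\alpha$, with $\alpha\in C_c^\infty(\Omega\times(0,T))$ and $\max|\alpha|<1$. The state will be approximated by a regular solution plus one inner solution for each actuator.

#### Inner solution

Consider one ball, and treat $\alpha$ as a constant. With $\Gamma=\Gamma_\rho$ from Eq. (17), define for $s\le\sigma$

$$W=\frac{\Gamma}{\sqrt{2L}}\,P(\tau,\alpha),\qquad\tau=\frac{\log\Gamma}L,\qquad P(\tau,\alpha)=\frac\alpha{\sqrt{1-\alpha^2\tau}}.\tag{25}$$

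For large $K$, we have $0\le\tau\le1+1/L$, so $P$ and its derivatives are uniformly bounded. The key identity is $\partial_\tau P=P^3/2$. Regarding $W$ as a function of $\Gamma$, it gives
$$W_\Gamma=\frac{P+O(1/L)}{\sqrt{2L}},\qquad W_{\Gamma\Gamma}=\frac{P^3+O(1/L)}{(2L)^{3/2}\,\Gamma},\qquad\Delta W=W_\Gamma\Delta\Gamma+W_{\Gamma\Gamma}|\nabla\Gamma|^2.$$
No surface term arises at $s=\rho$, because $\Gamma$ is of class $C^{1,1}$.

Outside the actuator, $\Delta\Gamma=0$ and $|\nabla\Gamma|^2=\Gamma^4$. Inside, $\tau=1+O(1/L)$. Therefore

$$-\Delta W+W^3=\begin{cases}qP(1,\alpha)/|B_\rho|+O(L^{-3/2}\rho^{-3}),&s<\rho,\\O(L^{-5/2}s^{-3}),&\rho<s<\sigma.\end{cases}\tag{26}$$

Both error terms have $L^1$ norm $O(q/L)$.

#### Matching

Let $\theta$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$w=\theta(s/\sigma)W,\qquad\zeta=\frac1{4\pi}\Delta\frac{\theta(s/\sigma)-1}s.$$
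The function $\zeta$ is supported in the shell $\sigma/2\le s\le\sigma$, is $O(\sigma^{-3})$, and has integral $1$.

By Eq. (19), $\tau=O(L^{-1}\log L)$ in this shell. There, the radial derivatives of $W-q\alpha/(4\pi s)$ of orders $i=0,1,2$ are $O(q\sigma^{-1-i}L^{-1}\log L)$. Together with Eq. (26), this yields

$$\Big\|-\Delta w+w^3+q\alpha\zeta-\frac{qP(1,\alpha)}{|B_\rho|}\mathbf 1_{s<\rho}\Big\|_1\le Cq\,\frac{\log L}L.\tag{27}$$

#### Composite solution and control signal

Let $w^{(j)}$ and $\zeta^{(j)}$ be these functions centered at $\boldsymbol r_j$, with parameter $\alpha_j(t)=\alpha(\boldsymbol r_j,t)$. Define

$$w_K=\sum_jw^{(j)},\qquad f_K=q\sum_j\alpha_j\zeta^{(j)},\qquad u_K=\frac q{|B_\rho|}\sum_j\frac{\alpha_j}{\sqrt{1-\alpha_j^2}}\,\mathbf 1_{B(\boldsymbol r_j,\rho)}.\tag{28}$$

Different summands live on disjoint balls. The sources $f_K$ are uniformly bounded and converge weakly to $\kappa\alpha\omega=U\omega$.

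From $|w|+|\partial_tw|\le Cq\Gamma\,\mathbf 1_{s<\sigma}$ we obtain
$$\|w_K\|_2^2+\|\partial_tw_K\|_2^2\le CKq^2\sigma\to0,\qquad\|w_K\|_3^3\le CKq^3L\le C.$$
Moreover, $w_K(0)=0$, and the errors in Eq. (27) add up to $O(L^{-1}\log L)$. Lemma 2 gives $y[u_K]\to y[U\omega]$ in $L^2(Q)$.

The regularization term satisfies
$$\epsilon^2\|u_K\|_2^2=\bar\epsilon_K^2(Kq)^2\int_Q\frac{\alpha^2}{1-\alpha^2}\,d\omega_K\,dt\longrightarrow\bar\epsilon^2\int_Q\frac{U^2}{1-U^2/\kappa^2}\,d\omega\,dt.$$

For general $U$, first pass to $(1-\delta)U$, which does not increase the last term of Eq. (20). Approximate this function in $L^2(d\omega\,dt)$ by smooth, compactly supported functions bounded by $(1-\delta)\kappa$. Both the state and the cost converge under this approximation. Letting $\delta\to0$ and taking a diagonal sequence proves (ii).

Finally, apply (i) to any subsequence of an asymptotically optimal sequence. By (ii), the resulting signal $U$ minimizes $\mathcal J_\infty$, and the optimal values converge. The lower bound was proved for the two terms of the cost separately, so $\mathcal T[y_K]\to\mathcal T[y[U\omega]]$. Since $\mathcal T$ is quadratic and uniformly convex, weak convergence in $L^2$ becomes strong. This proves (iii). ∎

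### 5.4 Discussion

The construction shows that the medium acts as a saturating amplifier. The signals in Eq. (28) converge weakly to $V\omega$, with $V=\kappa\alpha/\sqrt{1-\alpha^2}$. The state responds only to
$$U=\frac V{\sqrt{1+V^2/\kappa^2}}.$$
The remainder is absorbed near the actuators. By Eq. (24), neither oscillations in time nor a different distribution of the signal inside the balls improves this response.

**Example 4 (Position control).** Take an evenly spread array satisfying Eq. (19), with $\epsilon=0$. Let $y_d=y[f]$ and $x_d=X[y_d]$ be exactly realizable by a signal $f\in L^2(Q)$ acting everywhere. By Theorem 3, $\inf\mathcal J_K\to0$ if and only if $|f|\le\kappa$ almost everywhere.

For a traveling FHN pulse, Löber (2016a, Section 5.4) gives $f$ explicitly in terms of the protocol of motion. The inequality therefore identifies the protocols for which the array can reproduce that controlled pulse.

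## 6 Conclusions

### 6.1 Summary

For Eqs. (1) and (2), the linear structure does not require control of the whole medium. Its exact condition is $\gamma\to0$, which involves the kinetics only through the exponent $m$.

For cubic kinetics the critical radius is extremely small. Evenly spread actuators of any size algebraic in $1/K$ suffice, provided that $\epsilon^2$ is small compared with the controlled volume. For quintic kinetics, the radius must already satisfy $K^2\rho\to\infty$.

Löber (2016a, Section 4.5) argued that an imposed amplitude bound destroys the linear structure. At the cubic threshold, the medium produces such a bound by itself.

### 6.2 Reduced limits and strange terms

Capacities of the space $W^{2,m'}$ have governed the theory of absorption equations since Baras and Pierre (1984). For $m\ge3$, the strength $q$ has the order of this capacity for a ball. Theorems 1 and 2 turn these methods into a necessary and sufficient condition for tracking.

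Marcus and Ponce (2010) studied the loss of mass under weak convergence of sources in elliptic equations, and called the surviving source the *reduced limit*. Casas and Kunisch (2014) treated optimal control by measures for subcritical growth. Ponce and Wilmet (2018) used reduced limits to obtain optimal controls beyond that range, by proving that total variation is lower semicontinuous. In this language, Theorem 3 gives an explicit reduced limit for a parabolic problem and the exact cost of producing it. Its lower bound also covers controls that are unbounded in $L^1$.

The use of correctors around balls of critical size follows Cioranescu and Murat (1982). Optimal control in critically perforated domains was studied by D'Apice, De Maio and Kogut (2008) and by Díaz, Shaposhnikova and Podolskiy (2026), among others. There, new terms arise from boundary conditions on the holes. Here the medium has no holes, and the nonlinearity sets both the critical size and the new constraint. To our knowledge, the limit (20) has not been obtained before.

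### 6.3 Outlook

The effective problem was identified only for cubic kinetics and separated balls. For clustered centers, only the lower bound is proved. For $m>3$, the threshold is known from Theorem 2, but the limit at the threshold is not determined here. No-flux boundaries, sharp terminal conditions and moving actuators are also not treated.
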